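# Why Systemic Risk Forecasts Need the Lexicographic Order: A Short Proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fissler and Hoga showed that CoVaR, CoES and MES, when reported together with the VaR of the reference position, are elicited by two-dimensional scores under the lexicographic order, but by no real-valued score. We give a short, self-contained proof of both halves of this result. The positive half follows from one pointwise identity and the supporting line inequality. The negative half reduces to the fact that the real line cannot contain uncountably many disjoint open intervals. This argument treats all three risk measures at once, takes no derivatives, and excludes all real-valued scores rather than only smooth ones.

## 1. Motivation

A supervisor choosing between two models of systemic risk needs a score that rewards correct forecasts. Three widely used targets are the CoVaR and CoES of Adrian and Brunnermeier (2016), in the form of Girardi and Ergün (2013), and the MES of Acharya et al. (2017). Each summarises a loss $Y$ on the event that a reference loss $X$ exceeds its value-at-risk (VaR).

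Fissler and Hoga (2021), henceforth FH, determined how such forecasts can be scored. Their main theorem (Theorem 4.4) provides strictly consistent scores with values in $\mathbb R^2$, ordered lexicographically, for (VaR, CoVaR), (VaR, CoVaR, CoES) and (VaR, MES). It is accompanied by two negative results. No smooth real-valued score does the same job (their Section D), and without the VaR the three measures are neither elicitable nor identifiable (their Proposition 4.1). These results underlie the two-step estimators of Dimitriadis and Hoga (2022, 2023).

FH obtain the positive result by combining a general theorem on conditional elicitability, a theorem on reweighted scores, and published results on quantiles, means and the pair (VaR, ES). For real-valued scores they invoke Osband's principle (Osband, 1985; Fissler and Ziegel, 2016) and carry out three separate Hessian computations. Their standalone result is checked numerically at particular levels.

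We make three contributions. First, we prove their Theorem 4.4, for all of their scores, in less than a page and without quoting any result on elicitability. The proof finds the exact set of optimal reports. Second, we replace the Hessian computations by one countability argument, which needs no regularity of the score. Third, the same construction gives the standalone result exactly, at all levels.

The ingredients of the positive half are classical. The scores for means go back to Savage (1971), and those for quantiles are surveyed by Gneiting (2011). The representation of ES that we use is due to Rockafellar and Uryasev (2002). Absorbing the ES report into a quantile score is an idea of Fissler and Ziegel (2016), and optimising the VaR first is the idea of FH. We only shorten the route through them.

For the negative half we combine two old tools. One is the monotonicity inequality of mechanism design (Rochet, 1987), connected with elicitation by Frongillo and Kash (2012). The other is Debreu's (1954) proof that the lexicographic order has no utility function. FH mention Debreu's fact as background, but to our knowledge it has not been used to disprove elicitability. Frongillo and Kash (2015, 2021) give an earlier conditionally elicitable functional that has no twice differentiable score. Jia (2026) removes regularity assumptions from lower bounds for central moments, by a different argument based on the Bayes risk.

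Sections 2 and 3 contain the definitions, Section 4 states the results, and Section 5 concludes. The proofs are in Sections A and B of the Supplement. Section C treats the abstract classes of distributions considered by FH and is not needed for the main theorem. Vectors are in bold, and inequalities between them are componentwise unless stated otherwise.

## 2. Formal definition of the risk measures

Fix $\alpha,\beta\in(0,1)$ and put $\tau=1-\beta$. We identify distributions with their cdfs. For a distribution $G$ on $\mathbb R$, let
$$
q_\alpha(G)=\{c: G(c-)\le\alpha\le G(c)\},\qquad \operatorname{VaR}_\alpha(G)=\min q_\alpha(G),\qquad \operatorname{ES}_\alpha(G)=\frac1{1-\alpha}\int_\alpha^1\operatorname{VaR}_\gamma(G)\,d\gamma .
$$

Let $\mathcal F_{(\beta)}$ be the class of distributions $F$ of $(X,Y)$ such that $q_\beta(F_X)$ is a single point $v^*$ and $F_X(v^*)=\beta$. For such $F$, let $G_F$ be the distribution of $Y$ given $X>v^*$. Then CoVaR, CoES and MES are the $\operatorname{VaR}_\alpha$, the $\operatorname{ES}_\alpha$ and the mean of $G_F$. This is the convention under which FH prove their results (their Remark C.1). It agrees with conditioning on $X\ge v^*$ when $v^*$ is not an atom.

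We study the three functionals
$$
\boldsymbol T(F)=\big(\operatorname{VaR}_\beta(F_X),\ \rho(G_F)\big),
$$
where $\rho$ is $\operatorname{VaR}_\alpha$, the pair $(\operatorname{VaR}_\alpha,\operatorname{ES}_\alpha)$, or the mean. Reports are written $\boldsymbol r=(v,z)$, with $z=c$, $z=(c,e)$ or $z=\mu$, respectively.

The negative results need only a small class of distributions. Put $\nu_0=N(0,1)$ and $\nu_1=N(1,1)$. Let $\mathcal N\subset\mathcal F_{(\beta)}$ consist of the finite mixtures of the bivariate normal distributions $N(m,\sigma^2)\otimes\nu_j$, where $m\in\mathbb R$, $\sigma>0$ and $j\in\{0,1\}$.

## 3. Scoring functions and the lexicographic order

For an integrable function $S$ of a report and an observation, write $\bar S(\boldsymbol r,F)=\int S(\boldsymbol r,\cdot)\,dF$. A score is *strictly consistent* for $\boldsymbol T$ on a class $\mathcal F$ if $\boldsymbol T(F)$ is the unique minimiser of $\bar S(\cdot,F)$ for every $F\in\mathcal F$.

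Scores in $\mathbb R^2$ are minimised lexicographically: first in the first component, and then in the second among the minimisers of the first. A functional is *elicitable* if it has a strictly consistent real-valued score, and *multi-objective elicitable* if it has one with values in $\mathbb R^2$. It is *identifiable* if there is a function $\boldsymbol V$ such that $\bar{\boldsymbol V}(\boldsymbol r,F)=\boldsymbol 0$ exactly when $\boldsymbol r$ is the value of the functional at $F$.

The scores of FH are built from
$$
\begin{aligned}
\ell^\alpha_g(c,y)&=\big(\mathbb 1\{y\le c\}-\alpha\big)g(c)-\mathbb 1\{y\le c\}g(y),\\
B_\phi(e,y)&=\phi'(e)(e-y)-\phi(e),\\
L(c,y)&=c+\frac{(y-c)_+}{1-\alpha}=\frac{\ell^\alpha_{\mathrm{id}}(c,y)+y}{1-\alpha},
\end{aligned}
$$
where $g\colon\mathbb R\to\mathbb R$, and $\phi\colon\mathbb R\to\mathbb R$ is strictly convex with subgradient $\phi'$. They have the form
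$$
\boldsymbol S\big((v,z),(x,y)\big)=\begin{pmatrix}S_1\\S_2\end{pmatrix}=\begin{pmatrix}\ell^\beta_h(v,x)+a_1(x,y)\\ \mathbb 1\{x>v\}\big[s(z,y)+a(y)\big]+a_2(x,y)\end{pmatrix}. \tag{3.1}
$$
Here $h$ is strictly increasing, $a,a_1,a_2$ are arbitrary subject to the integrability of $\boldsymbol S$, and $s$ is given in the following table. The last column defines a set $Z(G)$ used below.

| Systemic component | $s(z,y)$ | Conditions | $Z(G)$ |
|---|---|---|---|
| CoVaR | $\ell^\alpha_g(c,y)$ | $g$ strictly increasing | $q_\alpha(G)$ |
| (CoVaR, CoES) | $\ell^\alpha_g(c,y)+B_\phi(e,L(c,y))$ | $g$ non-decreasing, $\phi'<0$ | $q_\alpha(G)\times\{\operatorname{ES}_\alpha(G)\}$ |
| MES | $B_\phi(\mu,y)$ | none | $\{\int y\,dG(y)\}$ |

## 4. Structural results

### 4.1 The main theorem

**Theorem 4.1.** *Let $\alpha,\beta\in(0,1)$, and let $\boldsymbol T$ be any of the three functionals.*

*(i) For every $F$ under which $S_1$ is integrable, the minimisers of $v\mapsto\bar S_1(v,F)$ form the set $q_\beta(F_X)$.*

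*(ii) Let $F\in\mathcal F_{(\beta)}$, let $\boldsymbol S$ be $F$-integrable and, in the cases involving CoES or MES, let $G_F$ have a finite mean. Then the lexicographic minimisers of $\bar{\boldsymbol S}(\cdot,F)$ form the set*
$$\{\operatorname{VaR}_\beta(F_X)\}\times Z(G_F).$$
*Hence $\boldsymbol S$ is strictly consistent for $\boldsymbol T$ on every class of such distributions, provided that, in the cases involving CoVaR, each $G_F$ has a unique $\alpha$-quantile.*

*(iii) $\boldsymbol T$ is not elicitable on any class containing $\mathcal N$.*

**Remark 4.2.** Parts (i) and (ii) give Theorem 4.4 of FH. The classes printed there, which require $G(\operatorname{VaR}_\alpha(G))=\alpha$, also admit distributions with non-unique quantiles, such as $G=\alpha\delta_0+(1-\alpha)\delta_1$. For this $G$, every $c\in[0,1]$ is optimal. Strictness must therefore be read either with unique quantiles or with set-valued quantiles. Theorem 4.1 covers both readings, and it allows $G_F$ to have atoms.

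**Remark 4.3.** Part (iii) covers the bivariate normal distributions with their mixtures, which is the concrete class named by FH, and it drops their assumption that expected scores are twice continuously differentiable. FH also state the smooth result for abstract classes. Section C shows that this version needs a further hypothesis, and gives a short proof once it is added.

The idea behind (iii) is as follows. A distribution may carry a fixed amount of mass between $v$ and $v'>v$, however close these points are. So one fixed transfer of mass from left to right can move the VaR from $v$ to any such $v'$, and it can move the systemic component slightly in either direction at the same time. The effect of this transfer on the expected score is then a real function of the report that ranks reports by their VaR first. Strict consistency forces some such function to respond to the systemic component too, and Debreu's argument shows that this is impossible.

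### 4.2 The standalone risk measures

**Proposition 4.4.** *For all $\alpha,\beta\in(0,1)$, none of CoVaR, CoES, MES and (CoVaR, CoES) is identifiable, elicitable or multi-objective elicitable on a class containing $\mathcal N$.*

## 5. Discussion and outlook

The lexicographic order enters both halves of Theorem 4.1. It makes the scores (3.1) work, and its lack of a utility function is the reason that no real-valued score can replace them. Allowing non-smooth scores does not help.

The proofs of the negative results use only one property of $\rho$: it takes different values at different mixtures of $\nu_0$ and $\nu_1$. They therefore apply unchanged to other summaries of $G_F$, such as expectiles. Our argument relies on distributions that are highly concentrated near their VaR, so it does not decide what happens for non-smooth scores on classes with uniformly bounded densities.

# Supplement

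## A. Proof of Theorem 4.1 (i) and (ii)

**Lemma A.1.** *Let $g$ be strictly increasing and $Y\sim G$. The function $\Lambda(c)=\operatorname E[\ell^\alpha_g(c,Y)-\ell^\alpha_g(0,Y)]$ is finite, and its minimisers form the set $q_\alpha(G)$.*

*Proof.* For $c<c'$, let $\tilde y$ be the point of $[c,c']$ nearest to $y$. Since $\ell_g^\alpha(c,y)=(g(c)-g(y))_+-\alpha g(c)$, we have
$$
\ell^\alpha_g(c',y)-\ell^\alpha_g(c,y)=g(c')-g(\tilde y)-\alpha\big(g(c')-g(c)\big). \tag{A.1}
$$
This is bounded in $y$. The ratio $(g(c')-g(\tilde y))/(g(c')-g(c))$ lies between $\mathbb 1\{y\le c\}$ and $\mathbb 1\{y<c'\}$. Hence
$$
G(c)-\alpha\ \le\ \frac{\Lambda(c')-\Lambda(c)}{g(c')-g(c)}\ \le\ G(c'-)-\alpha .
$$
Write $q_\alpha(G)=[q^-,q^+]$. By the upper bound, $\Lambda$ is non-increasing on $(-\infty,q^+]$ and strictly decreasing on $(-\infty,q^-)$. By the lower bound, it is non-decreasing on $[q^-,\infty)$ and strictly increasing on $(q^+,\infty)$. ∎

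*Proof of Theorem 4.1 (i) and (ii).* Part (i) is Lemma A.1, because $a_1$ cancels in score differences.

In (ii), the first component thus forces $v=\operatorname{VaR}_\beta(F_X)$. At this $v$, the terms $a$ and $a_2$ cancel in differences of the second component, and $\operatorname P(X>v)=\tau$. So, for $Y\sim G:=G_F$,
$$
\bar S_2((v,z),F)-\bar S_2((v,z'),F)=\tau\operatorname E[s(z,Y)-s(z',Y)].
$$
It remains to show that the best reports $z$ under $s$ form the set $Z(G)$.

*CoVaR.* This is Lemma A.1.

*MES.* Let $m=\operatorname E Y$. Then $\operatorname E B_\phi(\mu,Y)=B_\phi(\mu,m)$, and strict convexity gives
$$
B_\phi(\mu,m)-B_\phi(m,m)=\phi(m)-\phi(\mu)-\phi'(\mu)(m-\mu)>0\qquad\text{for }\mu\ne m. \tag{A.2}
$$

*(CoVaR, CoES).* Fix $e$. Up to terms not involving $c$, the score $s((c,e),y)$ equals $\ell^\alpha_{g_e}(c,y)$, where $g_e(u)=g(u)-\phi'(e)u/(1-\alpha)$ is strictly increasing. By Lemma A.1, the best values of $c$ form the set $q_\alpha(G)$, whatever $e$ is. We may therefore optimise $e$ at $c^*=\operatorname{VaR}_\alpha(G)$. There,
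$$
\operatorname E L(c^*,Y)=c^*+\frac1{1-\alpha}\int_\alpha^1\big(\operatorname{VaR}_\gamma(G)-c^*\big)\,d\gamma=\operatorname{ES}_\alpha(G).
$$
The part of the expected score that depends on $e$ is thus $B_\phi(e,\operatorname{ES}_\alpha(G))$. By (A.2), its unique minimiser is $e=\operatorname{ES}_\alpha(G)$. ∎

## B. Proofs of the negative results

Every $F\in\mathcal N$ can be written uniquely as $M_0\otimes\nu_0+M_1\otimes\nu_1$ with measures $M_0,M_1$ on $\mathbb R$. Define its *tail vector*
$$
\boldsymbol t_F(v)=\big(M_0(v,\infty),\,M_1(v,\infty)\big),
$$
which is affine in $F$. With $\nu_p=(1-p)\nu_0+p\nu_1$, we have
$$
\boldsymbol t_F(v)=\tau(1-p,p)\quad\Longrightarrow\quad \boldsymbol T(F)=\big(v,\rho(\nu_p)\big). \tag{B.1}
$$
Every quantile of $\nu_p$ is strictly increasing in $p$, and hence so are its ES and its mean. Thus $p\mapsto\rho(\nu_p)$ is injective.

**Lemma B.1.** *Let $v<v'$ and $\boldsymbol t>\boldsymbol t'>\boldsymbol 0$, with $t_0+t_1<1$. Then some $R\in\mathcal N$ has $\boldsymbol t_R(v)=\boldsymbol t$ and $\boldsymbol t_R(v')=\boldsymbol t'$.*

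*Proof.* Put $w=t_0+t_1$. By choosing its mean and variance, we find a normal distribution $N_j$ with $N_j(v,\infty)=w$ and $N_j(v',\infty)=wt_j'/t_j$. Take $R=\sum_{j}(t_j/w)\,N_j\otimes\nu_j$. ∎

In both proofs below, we put $\lambda=\beta\tau/4$ and $\boldsymbol b_0=(\tau/2,\tau/2)$.

*Proof of Theorem 4.1 (iii).* Suppose that $S$ is real-valued and strictly consistent on $\mathcal N$. Let $R,P,Q\in\mathcal N$ and $\kappa\in(0,1)$. Suppose that $F=(1-\kappa)R+\kappa P$ and $F'=(1-\kappa)R+\kappa Q$ have different values $\boldsymbol r=\boldsymbol T(F)$ and $\boldsymbol r'=\boldsymbol T(F')$. Adding the inequalities $\bar S(\boldsymbol r,F)<\bar S(\boldsymbol r',F)$ and $\bar S(\boldsymbol r',F')<\bar S(\boldsymbol r,F')$ cancels $R$ and leaves
$$
\bar S(\boldsymbol r',Q)-\bar S(\boldsymbol r',P)<\bar S(\boldsymbol r,Q)-\bar S(\boldsymbol r,P). \tag{B.2}
$$

Put $\boldsymbol b_1=\boldsymbol b_0+\frac\lambda5(-1,1)$. The entries of $\boldsymbol b_0$ and $\boldsymbol b_1$ exceed $\lambda$, and each vector has sum $\tau<1-\lambda$. Let $\boldsymbol r_i(v)$ be the report that (B.1) assigns to the tail vector $\boldsymbol b_i$ at $v$. All these reports are distinct. Now fix
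$$
P=N(-2,1)\otimes\nu_{1/2},\qquad Q_0=N(3,1)\otimes\nu_{1/3},\qquad Q_1=N(3,1)\otimes\nu_{2/3}.
$$
On $[0,1]$, the entries of $\boldsymbol t_P$ are below $0.05$ and those of $\boldsymbol t_{Q_j}$ are above $0.3$. Define
$$
U_j(\boldsymbol r)=\bar S(\boldsymbol r,Q_j)-\bar S(\boldsymbol r,P),\qquad j=0,1.
$$

*Step 1: each $U_j$ ranks the reports by their VaR.* Let $0\le v<v'\le1$ and $i,i',j\in\{0,1\}$. Put
$$
\boldsymbol t=\frac{\boldsymbol b_i-\lambda\boldsymbol t_P(v)}{1-\lambda},\qquad \boldsymbol t'=\frac{\boldsymbol b_{i'}-\lambda\boldsymbol t_{Q_j}(v')}{1-\lambda}.
$$
Then $\boldsymbol t'>\boldsymbol 0$ and $t_0+t_1<1$. Also $\boldsymbol t>\boldsymbol t'$, because the entries of $(1-\lambda)(\boldsymbol t-\boldsymbol t')$ exceed $\lambda/4-\lambda/5$. Take $R$ from Lemma B.1. By (B.1), the mixtures $(1-\lambda)R+\lambda P$ and $(1-\lambda)R+\lambda Q_j$ have the values $\boldsymbol r_i(v)$ and $\boldsymbol r_{i'}(v')$. So (B.2) gives
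$$
U_j(\boldsymbol r_{i'}(v'))<U_j(\boldsymbol r_i(v)). \tag{B.3}
$$

*Step 2: for each $v\in[0,1]$, some $U_j$ separates $\boldsymbol r_0(v)$ from $\boldsymbol r_1(v)$.* We have $\boldsymbol t_{Q_1}(v)-\boldsymbol t_{Q_0}(v)=d\,(-1,1)$ with $d>0.3$. Put $\kappa=\lambda/(5d)$, so that $\kappa<\lambda$. By Lemma B.1, there is an $R$ with
$$
\boldsymbol t_R(v)=\frac{\boldsymbol b_0-\kappa\boldsymbol t_{Q_0}(v)}{1-\kappa}.
$$
For $i=0,1$, the mixture $(1-\kappa)R+\kappa Q_i$ has tail vector $\boldsymbol b_i$ at $v$, and hence the value $\boldsymbol r_i(v)$. So (B.2), with $Q_0,Q_1$ in place of $P,Q$, gives
$$
(U_1-U_0)(\boldsymbol r_1(v))<(U_1-U_0)(\boldsymbol r_0(v)). \tag{B.4}
$$

*Step 3: counting.* Let $I_j(v)$ be the open interval between $U_j(\boldsymbol r_0(v))$ and $U_j(\boldsymbol r_1(v))$. By (B.3), for each $j$ the intervals $I_j(v)$, $v\in[0,1]$, are pairwise disjoint. So only countably many of them are non-empty. By (B.4), $I_0(v)$ or $I_1(v)$ is non-empty for every $v\in[0,1]$. This is a contradiction. ∎

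*Proof of Proposition 4.4.* By Lemma B.1, there are $F,F'\in\mathcal N$ with
$$
\boldsymbol t_F(0)=\boldsymbol b_0,\quad \boldsymbol t_F(1)=\boldsymbol b_0-\lambda(1,2),\qquad \boldsymbol t_{F'}(1)=\boldsymbol b_0+\lambda(2,1),\quad \boldsymbol t_{F'}(2)=\boldsymbol b_0 .
$$
By (B.1), $G_F=G_{F'}=\nu_{1/2}$. The mixture $F''=(F+F')/2$ has tail vector $\boldsymbol b_0+\frac\lambda2(1,-1)$ at $1$, so $G_{F''}=\nu_{1/2-\beta/8}$. Each of the risk measures therefore takes one value $z$ at $F$ and $F'$, and a different value at $F''$.

However, an expected identification function that vanishes at $z$ under $F$ and $F'$ also vanishes there under $F''$. Likewise, a report that is strictly best under $F$ and $F'$, in the usual or the lexicographic order, is strictly best under $F''$. ∎

## C. Smooth scores on abstract classes

Let $k\in\{2,3\}$ be the dimension of $\boldsymbol T$. In the three cases, let $\boldsymbol W(z,y)$ be
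$$
\mathbb 1\{y\le c\}-\alpha,\qquad \big(\mathbb 1\{y\le c\}-\alpha,\ e-L(c,y)\big),\qquad \mu-y,
$$
and put $\boldsymbol V((v,z),(x,y))=\big(\mathbb 1\{x\le v\}-\beta,\ \mathbb 1\{x>v\}\boldsymbol W(z,y)\big)$.

As in FH, let $\mathcal F$ be a convex class whose members have positive continuous densities and continuous marginal densities. Assume that $\boldsymbol V$ is $\mathcal F$-integrable, and that $\mathcal F$ contains the product of the marginals of each of its members. Consider the following conditions on a report $\boldsymbol r=(v,z)$.

- **(a)** The origin is interior to the convex set $\{\bar{\boldsymbol V}(\boldsymbol r,F):F\in\mathcal F\}$.
- **(b)** For each $F\in\mathcal F$ there is an $\tilde F\in\mathcal F$ with the same $F_X(v)$, the same $\bar{\boldsymbol W}(z,F_Y)$ and, except in the MES case, the same $f_Y(c)$, but with a different $f_X(v)$.
- **(c)** $\boldsymbol r=\boldsymbol T(F)$ for some product distribution $F\in\mathcal F$.

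The hypotheses of Propositions D.3–D.5 of FH imply (a) and (b) on the interior of $\boldsymbol T(\mathcal F)$. Their proofs also use (c), when they appeal to the surjectivity of $\boldsymbol T$ after restricting to product distributions. Example C.2 shows that (c) cannot simply be omitted. The next proof keeps their use of Osband's principle and of the symmetry of the Hessian, but needs only one computation.

**Proposition C.1.** *Suppose that (a)–(c) hold on a non-empty open set $O\subset\mathbb R^k$. Then no strictly consistent real-valued score for $\boldsymbol T$ on $\mathcal F$ has expected scores that are twice continuously differentiable on $O$.*

*Proof.* Suppose that $S$ is such a score, and fix $\boldsymbol r\in O$. If $\bar{\boldsymbol V}(\boldsymbol r,F)=\boldsymbol 0$, then $\boldsymbol T(F)=\boldsymbol r$, and so $\nabla\bar S(\boldsymbol r,F)=\boldsymbol 0$.

Consider the convex cone generated by the pairs $(\bar{\boldsymbol V}(\boldsymbol r,F),\nabla\bar S(\boldsymbol r,F))$, $F\in\mathcal F$. It contains no point $(\boldsymbol 0,\boldsymbol u)$ with $\boldsymbol u\neq\boldsymbol 0$, and by (a) its first projection is $\mathbb R^k$. Adding a point above $-\boldsymbol x$ to two points above $\boldsymbol x$ shows that those two coincide. So the cone is the graph of an additive, positively homogeneous map, which is therefore linear:
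$$
\nabla\bar S(\boldsymbol r,F)=H(\boldsymbol r)\bar{\boldsymbol V}(\boldsymbol r,F)\qquad\text{for all }F\in\mathcal F.
$$
The matrix $H$ is continuous, since it can be solved for locally from $k$ distributions whose vectors $\bar{\boldsymbol V}$ are linearly independent.

Take $F$ and $\tilde F$ as in (b), and replace both by the products of their marginals. For a product distribution,
$$
\bar{\boldsymbol V}(\boldsymbol r,F)=\big(F_X(v)-\beta,\ (1-F_X(v))\bar{\boldsymbol W}(z,F_Y)\big).
$$
The derivative $\partial_z\bar{\boldsymbol W}$ depends only on $F_Y(c)$ and $f_Y(c)$, and it is constant in the MES case. So $\boldsymbol D=\bar{\boldsymbol V}(\cdot,F)-\bar{\boldsymbol V}(\cdot,\tilde F)$ satisfies, at $\boldsymbol r$,
$$
\boldsymbol D=\boldsymbol 0,\qquad \partial_z\boldsymbol D=\boldsymbol 0,\qquad \partial_v\boldsymbol D=\big(f_X(v)-\tilde f_X(v)\big)\big(1,-\bar{\boldsymbol W}(z,F_Y)\big).
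$$
The Hessian of $\bar S(\cdot,F)-\bar S(\cdot,\tilde F)$ at $\boldsymbol r$ is therefore $H(\boldsymbol r)$ times the Jacobian of $\boldsymbol D$. Its $z$-columns vanish, and by symmetry so do its $z$-rows. Hence the $z$-rows of $H(\boldsymbol r)$ annihilate $(1,-\bar{\boldsymbol W}(z,F_Y))$ for every $F\in\mathcal F$.

These vectors span $\mathbb R^k$ by (c). Indeed, a product distribution with value $\boldsymbol r$ gives $\bar{\boldsymbol W}=\boldsymbol 0$. One whose value differs from $\boldsymbol r$ only in $c$, or only in $\mu$, makes the first entry of $\bar{\boldsymbol W}$ non-zero. One whose value differs only in $e$ makes only the second entry non-zero.

Thus $\partial_z\bar S(\cdot,F)=\boldsymbol 0$ on $O$ for every $F\in\mathcal F$. Since $O$ contains values of $\boldsymbol T$, this contradicts strict consistency. ∎

**Example C.2.** Let $\Phi$ be the standard normal cdf. Fix a continuous function $\psi$ that vanishes on $[0,1]$, is non-positive with integral $-1$ on $(-\infty,0]$, and is non-negative with integral $1$ on $[1,\infty)$. Let $\mathcal F$ consist of the distributions with densities
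$$
\Phi'(y)\big[f(x)+\theta\,\psi(x)(2\Phi(y)-1)\big],
$$
where $\theta\in\mathbb R$ and $f>|\theta\psi|$ is a continuous density whose $\beta$-quantile lies in $(0,1)$. This class is convex, and $\theta=0$ gives the product of the marginals. The pair $(\operatorname{VaR}_\beta,\theta)$ ranges over the open rectangle $(0,1)\times\{|\theta|<\min(\beta,\tau)\}$.

For $v\in[0,1]$,
$$
\operatorname P(X>v,Y\le c)=(1-F_X(v))\Phi(c)-\theta\,\Phi(c)(1-\Phi(c)),\qquad \operatorname E[Y\mathbb 1\{X>v\}]=\theta/\sqrt\pi .
$$
So $\theta=\vartheta(z)$ for a smooth, strictly increasing function $\vartheta$ of $z=\operatorname{CoVaR}$, and likewise of $z=\operatorname{MES}$. In both cases $\boldsymbol T(\mathcal F)$ is an open rectangle.

Condition (a) holds, because $\bar{\boldsymbol V}$ is an invertible affine function of $(F_X(v),\theta)$, and this pair ranges over a neighbourhood of the zero $(\beta,\vartheta(z))$. Condition (b) holds by perturbing $f$ near $v$, which leaves $F_Y=\Phi$ unchanged. All hypotheses of Propositions D.3 and D.5 of FH are met.

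However, $\theta=3\operatorname E[\mathbb 1\{X>1\}(2\Phi(Y)-1)]$. Hence
$$
\ell^\beta_\Phi(v,x)+\big(\vartheta(z)-3\cdot\mathbb 1\{x>1\}(2\Phi(y)-1)\big)^2
$$
is strictly consistent on $\mathcal F$, and its expectation is twice continuously differentiable.

## References

Acharya VV, Pedersen LH, Philippon T, Richardson M. 2017. Measuring systemic risk. *The Review of Financial Studies* **30**: 2–47.

Adrian T, Brunnermeier MK. 2016. CoVaR. *The American Economic Review* **106**: 1705–1741.

Debreu G. 1954. Representation of a preference ordering by a numerical function. In *Decision Processes*, New York: Wiley, 159–165.

Dimitriadis T, Hoga Y. 2022. Dynamic CoVaR modeling and estimation. arXiv:2206.14275.

Dimitriadis T, Hoga Y. 2023. Regressions under adverse conditions. arXiv:2311.13327.

Fissler T, Hoga Y. 2021. Backtesting systemic risk forecasts using multi-objective elicitability. arXiv:2104.10673. All numbering and comments refer to the arXiv version of February 2022.

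Fissler T, Ziegel JF. 2016. Higher order elicitability and Osband's principle. *The Annals of Statistics* **44**: 1680–1707.

Frongillo R, Kash IA. 2012. General truthfulness characterizations via convex analysis. arXiv:1211.3043.

Frongillo R, Kash IA. 2015. Vector-valued property elicitation. *Proceedings of Machine Learning Research* **40**: 710–727.

Frongillo R, Kash IA. 2021. Elicitation complexity of statistical properties. *Biometrika* **108**: 857–879.

Girardi G, Ergün AT. 2013. Systemic risk measurement: Multivariate GARCH estimation of CoVaR. *Journal of Banking & Finance* **37**: 3169–3180.

Gneiting T. 2011. Making and evaluating point forecasts. *Journal of the American Statistical Association* **106**: 746–762.

Jia J. 2026. An unbounded gap between identification and identifiable elicitation: Central moments. arXiv:2610.24009.

Osband KH. 1985. *Providing Incentives for Better Cost Forecasting*. Ph.D. thesis, University of California, Berkeley.

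Rochet JC. 1987. A necessary and sufficient condition for rationalizability in a quasi-linear context. *Journal of Mathematical Economics* **16**: 191–200.

Rockafellar RT, Uryasev S. 2002. Conditional value-at-risk for general loss distributions. *Journal of Banking & Finance* **26**: 1443–1471.

Savage LJ. 1971. Elicitation of personal probabilities and expectations. *Journal of the American Statistical Association* **66**: 783–801.
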